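\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\orm}{\texttt{ORM}\xspace}
\newcommand{\srm}{\texttt{SRM}\xspace}
\newcommand{\fair}{\texttt{fair-share}\xspace}

\title{Attack-Oblivious Distributed Submodular Maximization for Multi-Robot Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robots that each select one action to maximize a monotone submodular objective, after which an attacker disables a worst-case set of $\alpha$ robots. Existing algorithms need to know $\alpha$, and their guarantees can fall to order $1/\alpha$ for objectives of curvature $1$, such as coverage. We present \textit{Oblivious Robust Maximization} (\orm), a deterministic distributed algorithm that is never told $\alpha$. For all $\alpha\le\beta$ at once, the value its plan retains after $\alpha$ attacks is at least $\min\{1/2,\,1-\alpha/\beta\}-\epsilon$ times the most that any plan retains after $\beta$ attacks. The guarantee does not involve curvature. It assumes that only robots within communication range have overlapping contributions. For fixed $\epsilon$, \orm takes polynomial time and $O(\log^2\omega)$ communication rounds, where $\omega$ bounds the clique size, however large the team. The ratio is optimal for every fixed $\alpha/\beta\in[1/2,1)$: even a centralized planner that knows $\alpha$ and $\beta$ needs exponentially many evaluations to beat it. We also settle the case $\beta=\alpha$ for local algorithms with unrestricted computation. There the best ratio is $\Theta(1/\log\omega)$ if the robots share a random seed, and at most $2/\sqrt\omega$ if they do not.
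\end{abstract}

\section{Introduction}

Large robot teams often have to commit to a plan before they learn how much of their sensing an adversary can deny. Two examples are:

\paragraph*{\textbullet~Tracking under jamming} Aerial robots follow targets that can blind an unknown number of cameras.

\paragraph*{\textbullet~Wide-area monitoring} Groups of robots watch distant sites, and no group knows how much of the adversary's effort the other sites will draw.

\smallskip
Zhou, Tzoumas, Pappas, and Tokekar~\cite{drm} modeled such tasks as distributed maximization of a submodular function $f$ against $\alpha$ worst-case removals. Their algorithm \texttt{DRM} splits the team into cliques and has each clique prepare for all $\alpha$ attacks. It attains the ratio $(1-\nu_f)/2$, where $\nu_f$ is the curvature of $f$.

Three difficulties remain. First, the bound is zero as soon as two robots can cover the same targets. Second, a clique cannot tell how many attacks it will receive, and the refinement in~\cite{drm} that estimates this number has the same bound. Third, $\alpha$ must be known; guarantees for an unknown $\alpha$ are posed in~\cite{drm} as an open problem.

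We address all three by giving up on estimating the number of attacks. Instead, the robots divide the value of their plan into \emph{shares}, so that every set of survivors is worth at least the sum of its shares. They then change actions in favor of the robots with small shares. The resulting plan is robust to every number of attacks at once.

\textbf{Related work.} Without attacks, greedy selection and local search attain the ratio $1/2$~\cite{fnw}. For the selection of $k$ elements, constant ratios were obtained against $o(\sqrt k)$ removals~\cite{orlin} and $o(k/\log^3k)$ removals~\cite{bogunovic}. With one action for each of $N$ robots, the centralized algorithms of~\cite{tzoumas,tracking} have ratios of order at most $\max\{1-\nu_f,\,1/(\alpha+1),\,1/(N-\alpha)\}$. Liu et al.~\cite{liu} obtain a ratio of this order on a connected network of diameter $d$, using $O((N-\alpha)d)$ rounds. These robust algorithms all take the number of removals as input. See~\cite{survey} for a recent survey.

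Several of our tools come from elsewhere. Comparison with a handicapped optimum is resource augmentation~\cite{sleator}. The shares are modeled on lexicographically optimal bases of polymatroids~\cite{fujishige}, and the factor $1/2$ arises much as it does for local optima and equilibria~\cite{fnw,vetta}. The use of fair solutions to serve many objectives is developed in~\cite{majorization}. Our partition of the team adapts geometric shifting~\cite{shifting}, and our query lower bound uses a hidden-set function of the kind in~\cite{sf}. Section~\ref{sec:exact} draws on the layering of Goel and Post~\cite{onetree}, on Lagrangian relaxation of interdiction budgets~\cite{burch}, and on random selection of a value class~\cite{classify}.

\textbf{Contributions.} Let $f^\star_\beta$ be the centralized optimum against $\beta$ attacks.

\smallskip
A.~~We present \orm, which does not use $\alpha$, and prove (Section~\ref{sec:analysis}):
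\begin{itemize}
\item \textit{One plan for all attack numbers}: after $\alpha$ attacks its plan retains $(1/2-\epsilon)f^\star_{2\alpha}$. It also retains $\Omega(\delta)f^\star_{\lceil(1+\delta)\alpha\rceil}$ for every $\delta\in(0,1]$.
\item \textit{Scalability}: neither the number of rounds nor a robot's computation depends on $N$.
\item \textit{Optimality}: for $\alpha/\beta\in[1/2,1)$, no efficient algorithm has an asymptotically better ratio against $f^\star_\beta$. In this range, local communication and ignorance of $\alpha$ together cost only $\epsilon$.
\end{itemize}

B.~~We determine what local algorithms can achieve against $f^\star_\alpha$ itself (Section~\ref{sec:exact}). No constant ratio is possible, even when $\alpha$ is known. The optimal order is $1/\log\omega$. One round of communication attains it, and shared randomness is necessary.

\section{Problem Formulation}

We use the framework of~\cite{drm}, with $\alpha$ hidden from the robots and with a locality assumption in place of curvature.

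\paragraph{Robots and communication graph} A set $\mathcal R$ of $N$ robots lies in the plane. Each robot knows its position. The graph $G$ joins robots at distance at most $r_c$, and it may be disconnected. The robots know an integer $\omega\ge2$ that bounds the size of every clique of $G$.

\paragraph{Action set} Robot $i$ has a finite nonempty action set $\mathcal X_i$. These sets are disjoint, and their union is $\mathcal X$. A \emph{plan} $S$ contains one action $s_i\in\mathcal X_i$ for each robot. For $U\subseteq\mathcal R$, let $S(U)=\{s_i:i\in U\}$.

\paragraph{Objective function} The function $f:2^{\mathcal X}\to\mathbb R$ is non-decreasing and submodular, with $f(\emptyset)=0$. We write
\[
f_S(U)=f(S(U)),\qquad v_i=\max_{x\in\mathcal X_i}f(\{x\}).
\]
After $r$ communication rounds, a robot knows the positions and action sets of the robots within $r$ hops, and it can evaluate $f$ on their actions. Message size is not restricted.

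\begin{assumption}[Local interaction]\label{as:local}
If $U,U'\subseteq\mathcal R$ are disjoint and no edge joins them, then $f_S(U\cup U')=f_S(U)+f_S(U')$ for every plan $S$.
\end{assumption}

The assumption holds for target coverage whenever each action senses within distance $r_c/2$ of its robot, as in the MATLAB experiments of~\cite{drm}. It is vacuous when $G$ is complete. Hence our results include the centralized problem for every non-decreasing submodular $f$.

\paragraph{Attacks} The attacker observes the plan and removes up to $\alpha$ actions. Define
\[
g_\alpha(S)=\min_{A\subseteq S,\,|A|\le\alpha}f(S\setminus A),\qquad f^\star_\alpha=\max_S g_\alpha(S).
\]
For a randomized algorithm, $\alpha$ is fixed in advance, and the attacker observes the realized plan.

\begin{problem}[Attack-oblivious distributed planning]
Using communication over $G$, and without knowing $\alpha$, select one plan $S$ such that $g_\alpha(S)/f^\star_\beta$ is large for all $0\le\alpha\le\beta<N$.
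\end{problem}

For a vector $z\ge0$ indexed by robots and for $\lambda\ge0$, we write
\[
z(U)=\sum_{i\in U}z_i,\qquad H_z(\lambda)=\sum_i\min\{z_i,\lambda\}.
\]

\section{A Distributed Algorithm: \orm}

\orm (Algorithm~\ref{alg:orm}) has an accuracy parameter $\epsilon\in(0,1/2]$. Set $\eta=\epsilon/8$, and let $M$ be the least positive integer with
\begin{equation}\label{eq:M}
648\,\bigl(1+\ln(36M^2\omega)\bigr)\le\epsilon M .
\end{equation}
Thus $M=O(\epsilon^{-1}\log(\omega/\epsilon))$. The algorithm first plans within cliques. It then uses the outcome to cut the team into larger groups that do not interact, and plans again within these. Ties are broken by a fixed rule.

\begin{algorithm}[t]
\caption{Oblivious robust maximization (\orm).}\label{alg:orm}
\begin{algorithmic}[1]
\STATE Each clique $C_k$ runs \fair. Call the combined output $(S^0,y^0,t^0)$.
\FOR{each tile, and each connected component $Q$ of the robots in its block, in parallel}
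\STATE Rank the robots of $Q$ as $1,2,\dots$ by decreasing $t^0_i$.
\STATE Choose the ring whose robots in $Q$ have the least sum of reciprocal ranks. Mark those robots.
\ENDFOR
\STATE Each connected component of the unmarked robots runs \fair. Marked robots keep their output from line~1.
\RETURN the combined output $(S,y,t)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\fair, on a group of $n$ robots with $v_i>0$.}\label{alg:fair}
\begin{algorithmic}[1]
\STATE Give each robot $i$ an action of value $v_i$ and the share $y_i=v_i/n$.
\LOOP
\STATE Compute the demands $t$ from~\eqref{eq:demand}.
\STATE Look for $i$ and $x\in\mathcal X_i$ such that $z$ is feasible for $S'=(S\setminus\{s_i\})\cup\{x\}$, where $z_i=t_i$ and $z_j=\min\{y_j,t_i\}$ for $j\ne i$.
\STATE If there is no such pair, return $(S,y,t)$.
\STATE For each $j\neq i$ in turn, raise $z_j$ as far as feasibility for $S'$ allows, but not above $y_j$.
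\STATE $(S,y)\leftarrow(S',z)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Per clique fair sharing (Step-1 of \orm)}

Divide the plane into half-open square \emph{cells} of side $r_c/\sqrt2$, indexed by $\mathbb Z^2$. The robots in the nonempty cells form cliques $C_1,\dots,C_K$. The cell indices of adjacent robots differ by at most $2$ in each coordinate. We color each cell by its index modulo $3$. There are nine colors, and no edge joins distinct cliques of one color.

A vector $y\ge0$ of \emph{shares} is \emph{feasible} for a plan $S$ if
\[
y(Z)\le f_S(Z)\quad\text{for every set $Z$ of robots.}
\]
The subroutine \fair (Algorithm~\ref{alg:fair}) maintains a plan and feasible shares for one group of robots. All sums in it range over that group. Robots with $v_i=0$ are set aside, with an arbitrary action and $y_i=t_i=0$. Every other robot has the \emph{demand}
\begin{equation}\label{eq:demand}
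t_i=\begin{cases}(1+2\eta)y_i&\text{if }\sum_{j:\,y_j\le y_i}y_j\ge\eta H_y(y_i),\\ 3y_i&\text{otherwise.}\end{cases}
\end{equation}
In a \emph{move}, one robot obtains its demand, possibly after changing its action. It may take share from other robots, but only the part that exceeds its own demand. The second case of~\eqref{eq:demand} suppresses small improvements by robots whose total share is negligible. This makes the number of moves independent of the range of $f$.

\subsection{Separation and replanning (Step-2 of \orm)}

Group the cells into \emph{tiles} of $2M\times2M$ cells. The \emph{block} of a tile consists of the tile and the eight tiles around it. For $d=1,\dots,M$, \emph{ring} $d$ of a tile consists of the cells whose indices are at $\ell_\infty$-distance $2d-1$ or $2d$ from the tile.

No edge jumps over a ring, so marking one ring around each tile leaves components of bounded size. The reciprocal ranks select a ring that holds only a small fraction of the $k$ largest demands, for every $k$. This is why a single cut serves all attack numbers. Robots are always marked in whole cliques.

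\section{Performance Analysis of \orm}\label{sec:analysis}

We bound the cost and the approximation ratio of \orm, and then show that the ratio is optimal. The proofs are in the Appendix.

\subsection{Running time and approximation performance}

\begin{theorem}[Computational performance]\label{thm:time}
\orm uses $O(\epsilon^{-2}\log^2(\omega/\epsilon))$ communication rounds. Each call of \fair involves $n\le36M^2\omega$ robots and makes at most $11\cdot3^pn^{p+1}\ln n$ moves, where $p=O(\epsilon^{-2}\log(1/\epsilon))$. For fixed $\epsilon$, each robot performs a number of arithmetic operations and evaluations of $f$ that is polynomial in $\omega$ and $\max_i|\mathcal X_i|$.
\end{theorem}

Define
\[
\rho(\alpha,\beta)=\min\Bigl\{\frac12,\ \frac{\beta-\alpha+1}{\beta+2}\Bigr\}.
\]
Then $\rho(\alpha,2\alpha)=1/2$, and $\rho(\alpha,\beta)\ge\min\{1/2,1-\alpha/\beta\}$ for $\beta\ge1$.

\begin{theorem}[Approximation performance]\label{thm:main}
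The plan $S$ of \orm satisfies, for all $0\le\alpha\le\beta<N$ simultaneously,
\begin{equation}\label{eq:main}
g_\alpha(S)\ge\max\Bigl\{\rho(\alpha,\beta)-\epsilon,\ \frac{\rho(\alpha,\beta)}{30}\Bigr\}f^\star_\beta .
\end{equation}
Moreover, for all weights $\pi_0\ge\dots\ge\pi_{N-1}\ge0$,
\begin{equation}\label{eq:avg}
\sum_\alpha\pi_\alpha g_\alpha(S)\ge\Bigl(\frac13-\epsilon\Bigr)\sum_\alpha\pi_\alpha f^\star_\alpha .
\end{equation}
\end{theorem}

In~\eqref{eq:avg}, both sides face the same number of attacks. Suppose that $\alpha$ is drawn from an unknown distribution under which larger attacks are no more likely than smaller ones. Then \orm obtains nearly a third of the expected value of an optimal centralized planner that is told $\alpha$.

\begin{remark}[A one-round variant]\label{rem:fast}
Suppose that we always use $t_i=3y_i$ and stop after line~1 of \orm. A clique of $n$ robots then makes at most $11n\ln n$ moves, and $g_\alpha(S)\ge\rho(\alpha,\beta)f^\star_\beta/(3\kappa)$ with $\kappa=9$. Without Assumption~\ref{as:local}, the same bound holds for any clique partition and any $\kappa$ such that $\sum_kf_S(U\cap C_k)\le\kappa f_S(U)$ for all $S$ and $U$.
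\end{remark}

\subsection{Optimality of the approximation ratio}

\begin{theorem}[Limit for centralized planning]\label{thm:query}
Fix $\theta\in(0,1)$ and $\delta\in(0,\theta/4)$. Consider a centralized randomized algorithm that knows $\alpha$ and $\beta$ and evaluates $f$ at most $2^{o(N)}$ times when $|\mathcal X|=N^2$. For all large $\beta$ and $\alpha=\lfloor\theta\beta\rfloor$, there is an instance with $G$ complete and $f^\star_\beta>0$ on which
\[
\mathbb E\,g_\alpha(S)\le(1-\theta+4\delta)f^\star_\beta .
\]
\end{theorem}

Thus, for every $\theta\in[1/2,1)$, the approximation threshold with polynomially many evaluations is exactly $1-\theta$. One run of \orm comes within $\epsilon$ of all these thresholds.

\section{Competing at the Same Number of Attacks}\label{sec:exact}

We now let $\beta=\alpha$. To isolate the effect of communication, we do not restrict computation. Call an algorithm \emph{local} if it uses $o(N)$ rounds for fixed $\omega$ and $\alpha$.

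\subsection{Limits of local algorithms}

\begin{theorem}[Limit for local planning]\label{thm:local}
Fix $\omega\ge2$ and a local algorithm that may know $\alpha$ and $N$. There is a weighted coverage instance that satisfies Assumption~\ref{as:local}, has $G$ connected and $f^\star_\alpha>0$, and on which:
\begin{enumerate}
\item[(a)] $\mathbb E\,g_\alpha(S)\le15f^\star_\alpha/\log_2\omega$, if the robots may share random bits;
\item[(b)] $\mathbb E\,g_\alpha(S)\le2f^\star_\alpha/\sqrt\omega$, if they have only independent private random bits.
\end{enumerate}
\end{theorem}

In particular, the gap between $\alpha$ and $\beta$ in~\eqref{eq:main} is necessary for a constant ratio.

\subsection{A matching one-round algorithm}

\textit{Seeded Robust Maximization} (\srm) rests on a way of merging many plans into one. Fix a group $B$ of robots and a \emph{cap} $V\in(0,\infty]$. An affine function $\ell$ of nonnegative slope is \emph{valid}, with a plan $S$ for $B$ as its \emph{witness}, if
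\[
f_S(Z)\ge\ell(|Z|)\quad\text{for all }Z\subseteq B\text{ with }f_S(Z)<V.
\]
For $m=0,\dots,|B|$, let $w(m)=\min\{V,\ \sup_{\ell\text{ valid}}\ell(m)\}$. Different values of $m$ may call for different witnesses.

\begin{lemma}[Merging]\label{lem:merge}
One can construct a plan $T$ for $B$ such that $f_T(U)\ge w(|U|)/12$ for all $U\subseteq B$.
\end{lemma}

Let $L=\lceil4\log_2\omega\rceil$. The robots share a seed $\sigma$, uniform on $\{0,\dots,L-1,\infty\}$, which can be loaded before deployment. After one round, each clique $C_k$ proceeds as follows.
\begin{enumerate}
\item Each robot $i$ discards its actions of value less than $v_i/\omega$.
\item If $\sigma=\infty$, the clique applies Lemma~\ref{lem:merge} with $V=\infty$.
\item Otherwise, for each integer $j\equiv\sigma\pmod L$, the robots of the clique with $\omega2^{j-L}\le v_i<\omega2^j$ apply Lemma~\ref{lem:merge} with $V=2^j$. Robots with $v_i=0$ act arbitrarily.
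\end{enumerate}

\begin{theorem}[Approximation performance of \srm]\label{thm:seed}
\srm uses one round, and it uses neither $\alpha$ nor $N$. For every $\alpha<N$, its plan $T$ satisfies
\[
\mathbb E\,g_\alpha(T)\ge\frac{f^\star_\alpha}{1728\,(L+1)} .
\]
\end{theorem}

A seed of $\log_2\log_2\omega+O(1)$ bits therefore reduces the loss from $\Omega(\sqrt\omega)$ to the optimal $\Theta(\log\omega)$. This holds although the attacker divides its attacks among arbitrarily many cliques after seeing all their plans. Unlike \orm, \srm enumerates the plans of a clique, so its running time is exponential in $\omega$. We have not optimized the constants.

\section{Conclusion}

One locally computed plan can protect a team against every number of attacks, with no curvature assumption. Against an optimum that faces up to twice as many attacks, it matches the best ratio available to an efficient, fully informed, centralized planner. Against an optimum that faces the same number, locality costs a factor $\Theta(\log\omega)$.

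Two questions remain open. We do not know the best ratio for $\alpha/\beta<1/2$. We also do not know whether~\eqref{eq:main} can be attained in time polynomial in $1/\epsilon$. The constants in \orm are large, so the variant in Remark~\ref{rem:fast} is the natural one to evaluate experimentally.

\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:time}}

\textit{Rounds.} A block has $36M^2$ cells, so it holds at most $36M^2\omega$ robots. A shortest path has at most two robots in any clique. Hence every connected induced subgraph within a block has diameter $O(M^2)$.

Take an unmarked robot $i$ and its tile. Let $Q$ be the component containing $i$ in that tile's block, and let $d$ be the ring chosen by $Q$. Along a path from $i$, the index distance to the tile changes by at most $2$ per edge. So the first robot at distance at least $2d-1$ lies in ring $d$ and in $Q$, and it is marked. The unmarked component of $i$ therefore stays within the block. Every step of \orm thus takes $O(M^2)$ rounds.

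\textit{Effect of a move.} The initial shares are feasible, since $\sum_{i\in Z}v_i/n\le\max_{i\in Z}v_i\le f_S(Z)$. Moves preserve feasibility, and no share falls below $\lambda_0=\min_iv_i/n$.

Consider a move by robot $i$. Write $a=y_i$ and $\tau=t_i$, and let $z$ be the new shares. Call $Z$ \emph{tight} if $z(Z)=f_{S'}(Z)$. By line~6 of Algorithm~\ref{alg:fair}, every $j\ne i$ with $z_j<y_j$ lies in a tight set. By submodularity, the union $Z$ of all tight sets is tight. Therefore
\[
y(Z\setminus\{i\})\le f_S(Z\setminus\{i\})\le f_{S'}(Z)\le z(Z\setminus\{i\})+\tau .
\]
So the other robots lose at most $\tau$ in total. Also, $\min\{y_j,\tau\}\le z_j\le y_j$ for $j\ne i$. It follows that
\begin{equation}\label{eq:dH}
H_z(\lambda)-H_y(\lambda)\ge\begin{cases}\max\{0,\lambda-a\},&\lambda\le\tau,\\-a,&\lambda>\tau.\end{cases}
\end{equation}

\textit{Potential.} Let $p$ be the least integer with $(1+\eta^2/2)^p\ge8/\eta^2$. Define
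\[
\phi_y(\lambda)=\frac{H_y(\lambda)}{\lambda},\qquad
\Phi(y)=\int_{\lambda_0}^\infty\frac{\phi_y(\lambda)^{p+1}}{p+1}\,\frac{d\lambda}{\lambda}.
\]
Each term of $\phi_y(\lambda)=\sum_j\min\{1,y_j/\lambda\}$ is non-increasing in $\lambda$. Convexity of $u\mapsto u^{p+1}$ and~\eqref{eq:dH} give
\begin{equation}\label{eq:dPhi}
\Phi(z)-\Phi(y)\ge\int_a^\tau\phi_y(\lambda)^p\,\frac{\lambda-a}{\lambda^2}\,d\lambda-\frac a\tau\,\phi_y(\tau)^p .
\end{equation}
If $\tau=3a$, the right side is at least $(\ln3-1)\phi_y(\tau)^p$.

Otherwise $\tau=(1+2\eta)a$. Put $b=(1+\eta)a$. We keep only the terms with $y_j\le a$, and use~\eqref{eq:demand} and $H_y(\tau)\le(1+2\eta)H_y(a)$. This gives
\begin{align*}
\phi_y(b)-\phi_y(\tau)&\ge\eta H_y(a)\Bigl(\frac1b-\frac1\tau\Bigr)\\
&\ge\frac{\eta^2\phi_y(\tau)}{(1+\eta)(1+2\eta)}\ge\frac{\eta^2}2\phi_y(\tau).
\end{align*}
Moreover, $\int_a^b(\lambda-a)\lambda^{-2}d\lambda\ge\eta^2/4$. By the choice of $p$, the integral in~\eqref{eq:dPhi} is at least $2\phi_y(\tau)^p$, so $\Phi$ increases by at least $\phi_y(\tau)^p$.

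In both cases $\phi_y(\tau)\ge a/\tau\ge1/3$. Hence every move increases $\Phi$ by at least $3^{-p}/11$. Feasibility implies $y\le v$, and $\phi_{v/n}(\lambda)=\phi_v(n\lambda)$. The total increase is therefore at most
\[
\Phi(v)-\Phi(v/n)=\int_{\lambda_0}^{n\lambda_0}\frac{\phi_v(\lambda)^{p+1}}{p+1}\,\frac{d\lambda}\lambda\le n^{p+1}\ln n .
\]
This bounds the number of moves. When $t_i=3y_i$ always, as in Remark~\ref{rem:fast}, the same argument applies with $p=0$.

Each feasibility test minimizes the submodular function $f_{S'}(Z)-z(Z)$. Each raise of $z_j$ minimizes it over the sets containing $j$. Submodular functions can be minimized in strongly polynomial time~\cite{schrijver}, which completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

The shares bound the value of our plan from below. The next lemma shows that the demands bound the value of every plan from above.

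\begin{lemma}\label{lem:cert}
The output $(S,y,t)$ of \fair satisfies $y\le t\le3y$ and, for all $\lambda\ge0$,
\begin{equation}\label{eq:close}
H_t(\lambda)\le(1+4\eta)H_y(\lambda).
\end{equation}
Also, for every plan $S^\star$ of the group and every $U\subseteq\{i:t_i\le\lambda\}$,
\begin{equation}\label{eq:block}
f_{S^\star}(U)\le t(U)+H_t(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Robots with $v_i=0$ contribute nothing, so we ignore them. The bounds $y\le t\le3y$ follow from~\eqref{eq:demand}.

The robots in the first case of~\eqref{eq:demand} contribute at most $2\eta H_y(\lambda)$ to $H_t(\lambda)-H_y(\lambda)$. A robot in the second case contributes at most $2y_i$, and only if $y_i\le\lambda$. If there are such robots, let $a\le\lambda$ be their largest share. Their total contribution is at most
\[
2\sum_{j:\,y_j\le a}y_j<2\eta H_y(a)\le2\eta H_y(\lambda).
\]
This proves~\eqref{eq:close}.

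For~\eqref{eq:block}, put $u_j=\min\{y_j,\lambda\}$. For a set $A$ of actions and a set $Z$ of robots, define
\[
e(A,Z)=f(A\cup S(Z))-u(Z).
\]
Submodularity and monotonicity give
\[
e(A,Z)+e(A',Z')\ge e(A\cup A',Z\cup Z')+e(\emptyset,Z\cap Z').
\]
The last term is nonnegative because $u\le y$ is feasible. So $e$ is subadditive under unions.

Take $i\in U$. At termination, the test in line~4 fails for $x=s_i^\star$. A violated set must contain $i$, since $y$ is feasible for $S$. Hence there is a set $Z_i$, not containing $i$, with
\[
f(\{s_i^\star\}\cup S(Z_i))<t_i+\sum_{j\in Z_i}\min\{y_j,t_i\}\le t_i+u(Z_i).
\]
That is, $e(\{s_i^\star\},Z_i)<t_i$. For $Z=\bigcup_{i\in U}Z_i$, subadditivity yields $e(S^\star(U),Z)\le t(U)$. Thus $f_{S^\star}(U)\le t(U)+u(Z)\le t(U)+H_t(\lambda)$.
\end{proof}

Now let $(S,y,t)$ be the output of \orm. The marked cliques and the unmarked components partition $\mathcal R$. Since $f$ is subadditive, summing~\eqref{eq:block} over these groups shows that~\eqref{eq:block} holds for the whole team.

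\textit{The marked robots are negligible.} Let $z$ be feasible for some plan $S'$, and let $U=\{i:t_i\le\lambda\}$. By~\eqref{eq:block},
\[
H_z(\lambda)\le f_{S'}(U)+\lambda|\mathcal R\setminus U|\le2H_t(\lambda).
\]
By Assumption~\ref{as:local}, the restriction of $y^0$ to any one color is feasible for $S^0$. Summing over the nine colors and using~\eqref{eq:close}, we get
\begin{equation}\label{eq:first}
H_{t^0}(\lambda)\le2H_{y^0}(\lambda)\le36H_t(\lambda).
\end{equation}

Put $\xi=(1+\ln(36M^2\omega))/M$. The $M$ rings of a tile are disjoint, so the robots marked by a component $Q$ have reciprocal ranks that sum to at most $\xi$. For each $k$, at most $\xi k$ of them have rank at most $k$. Hence, for each $s\ge0$, they form at most a $\xi$ fraction of $\{i\in Q:t^0_i>s\}$. We integrate over $s\in[0,\lambda]$ and sum over all tiles and components. Each robot lies in nine blocks, so~\eqref{eq:first} and~\eqref{eq:M} give
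\[
\sum_{i\text{ marked}}\min\{t_i,\lambda\}\le9\xi H_{t^0}(\lambda)\le\frac\epsilon2H_t(\lambda).
\]

Let $y'$ equal $y$ on the unmarked robots and $0$ on the marked ones. No edge joins distinct unmarked components, so $y'$ is feasible for $S$. The last inequality and~\eqref{eq:close}, with $4\eta=\epsilon/2$, give $H_{y'}(\lambda)\ge(1-\epsilon)H_t(\lambda)$. Any set $W$ of at least $N-\alpha$ robots has $f_S(W)\ge y'(W)\ge H_{y'}(\lambda)-\alpha\lambda$. Therefore
\begin{equation}\label{eq:low1}
g_\alpha(S)\ge(1-\epsilon)H_t(\lambda)-\alpha\lambda .
\end{equation}
Next, $y$ is feasible on each of ten classes: the unmarked robots, and the marked robots of each color. So $f_S(W)\ge y(W)/10\ge t(W)/30$, and
\begin{equation}\label{eq:low2}
g_\alpha(S)\ge(H_t(\lambda)-\alpha\lambda)/30 .
\end{equation}

\textit{Comparison with the optimum.} List the demands as $\mu_0\ge\dots\ge\mu_{N-1}$, and let $D_\beta=\sum_{j\ge\beta}\mu_j$. Then $H_t(\mu_\beta)=D_\beta+\beta\mu_\beta$. Against a plan that is optimal for $\beta$, the attacker may remove the $\beta$ robots of largest demand. Applying~\eqref{eq:block} to the remaining robots, with $\lambda=\mu_\beta$, gives
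\begin{equation}\label{eq:up}
f^\star_\beta\le E_\beta:=2D_\beta+\beta\mu_\beta .
\end{equation}
Write $c=D_\beta-\mu_\beta\ge0$. Then
\begin{align*}
E_\beta&=2c+(\beta+2)\mu_\beta,\\
H_t(\mu_\beta)-\alpha\mu_\beta&=c+(\beta-\alpha+1)\mu_\beta\ge\rho(\alpha,\beta)E_\beta .
\end{align*}
Also $H_t(\mu_\beta)\le E_\beta$. Substituting $\lambda=\mu_\beta$ in~\eqref{eq:low1} and~\eqref{eq:low2} proves~\eqref{eq:main}.

For non-increasing weights,
\[
\sum_\beta\pi_\beta\,\beta\mu_\beta\le\sum_\beta\mu_\beta\sum_{\alpha\le\beta}\pi_\alpha=\sum_\alpha\pi_\alpha D_\alpha .
\]
So~\eqref{eq:up} gives $\sum\pi_\alpha f^\star_\alpha\le3\sum\pi_\alpha D_\alpha$. Inequality~\eqref{eq:low1} with $\lambda=\mu_\alpha$ gives $\sum\pi_\alpha g_\alpha(S)\ge(1-2\epsilon)\sum\pi_\alpha D_\alpha$. This proves~\eqref{eq:avg}.

In the setting of Remark~\ref{rem:fast}, the proofs of~\eqref{eq:block} and~\eqref{eq:up} are unchanged. Since $f_S(W)\ge y(W)/\kappa$, inequality~\eqref{eq:low2} holds with $3\kappa$ in place of $30$.\hfill$\blacksquare$

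\subsection{Proof of Theorem~\ref{thm:query}}

Let $V=\lfloor\delta\beta\rfloor$, $N=\beta+V$, and $q=1-\theta+2\delta<1$. For large $\beta$, we have $N-\alpha\le(q-\delta)N$. Give each robot $N$ actions. Place each action in a hidden set $P$ independently with probability $q$, and define
\[
f(A)=\min\bigl\{V,\ |A\setminus P|+\min\{|A\cap P|,(q+\delta)V\}\bigr\}.
\]
This is a truncation of a non-decreasing submodular function, so it is non-decreasing and submodular. Let $f_0(A)=\min\{V,|A|\}$.

For a fixed set $A$, choose $A'\subseteq A$ of size $f_0(A)$. By Hoeffding's inequality, $|A'\cap P|\le(q+\delta)V$ except with probability at most $e^{-2\delta^2V}$. When this inequality holds, $f(A)=f_0(A)$.

Fix the algorithm's random bits and run it on $f_0$. This determines its queries and its output $S$, independently of $P$. Since $V=\Omega(N)$, the following all hold with probability $1-o(1)$:
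\begin{itemize}
\item All queries have the same answers under $f$, so the output on $f$ is also $S$.
\item $|S\cap P|\ge(q-\delta)N$. The attacker can then leave only actions in $P$, so $g_\alpha(S)\le(q+\delta)V$.
\item Every robot has an action outside $P$. The plan formed by these actions shows that $f^\star_\beta=V$.
\end{itemize}
Always $g_\alpha\le V$. Condition on the third event and average over the random bits and $P$. Some $P$ then has $f^\star_\beta=V$ and $\mathbb E\,g_\alpha(S)\le(q+\delta+o(1))V$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:local}}

Place a long path of robots on the horizontal axis, with spacing $r_c$. Its last $J\omega$ robots are \emph{decoys}, where $J$ is chosen below. The other robots on the path have a single action of value zero.

Attach $J$ \emph{squads} of $\omega$ robots each. A squad lies vertically above a path robot, with one member at height $r_c$ and the others at heights in $(r_c,2r_c]$. The algorithm uses $r=o(N)$ rounds. So, for a long enough path, we can make the $r$-hop neighborhoods of the squads disjoint and free of decoys, with no edges between squads. The graph is connected, and its largest clique has size $\omega$. Different squads cover different targets.

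Each decoy has one action, which covers a private target. In instance $I_b$, where $1\le b\le J\omega$, exactly $b$ of these targets each weigh more than all the squads' targets together. The rest weigh zero. Set $\alpha=J\omega$.

A worst-case attack removes the $b$ heavy decoys and all but $b$ of the squad robots. The joint distribution of the squads' actions does not depend on $b$.

\textit{Part (a).} Let $J=1$ and $k=\lfloor\log_8\omega\rfloor$. For $j=0,\dots,k$, create a separate set of targets $\{1,\dots,4^j\}^\omega$, with equal weights that sum to $2^j$. Action $j$ of squad robot $i$ covers the targets in set $j$ whose $i$th coordinate is $1$. Any $h\ge1$ robots that play $j$ cover the weight
\[
2^j\bigl(1-(1-4^{-j})^h\bigr)\le\min\{2^j,h2^{-j}\}.
\]
In $I_{4^j}$, having all robots play $j$ shows that $f^\star_\alpha\ge(1-1/e)2^j$.

In any plan, some action $a$ is played by at least $\omega/(k+1)\ge4^k$ robots. In $I_{4^j}$ the attacker can leave only such robots, and the value is then at most $2^j2^{-|a-j|}$. So the plan's ratios on these $k+1$ instances sum to at most $3/(1-1/e)<5$. On one instance, the expected ratio is at most $5/(k+1)\le15/\log_2\omega$.

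\textit{Part (b).} Let $J=\omega$. A squad robot either covers its squad's common target, of weight $1$, or a private target of weight $\omega^{-1/2}$. Consider the events that some robot of squad $j$ covers its private target, for $j=1,\dots,J$. They are independent, because the neighborhoods are disjoint. Let $s$ be the sum of their probabilities.

In $I_1$ the optimum is $1$, and the expected value is at most $\omega^{-1/2}+e^{-s}$. In $I_{\omega^2}$ the optimum is at least $\omega^{3/2}$, and the expected value is at most $\omega+s\sqrt\omega$. Use the first instance if $s\ge\sqrt\omega$, and the second otherwise.\hfill$\blacksquare$

\subsection{Proofs of Lemma~\ref{lem:merge} and Theorem~\ref{thm:seed}}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
For a fixed witness, maximizing $\ell(m)$ is a linear program in two variables. There are finitely many witnesses, so for each $m$ some valid $\ell$ has $\ell(m)\ge w(m)$. Also $w(0)=0$ and $w\ge0$.

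\textit{Choice of witnesses.} Start with $m_0=0$ and $\ell_0=0$. Let $m_{j+1}$ be the least $m>m_j$ with $w(m)>2\ell_j(m)$. Choose a valid $\ell_{j+1}$, with witness $S^{j+1}$, such that $\ell_{j+1}(m_{j+1})\ge w(m_{j+1})$. Stop at the index $J$ for which no such $m$ exists. If $J=0$, then $w=0$ and any plan works. Let $\lambda_j$ be the slope of $\ell_j$.

For $j<J$ we have $w(m_j)\le\ell_j(m_{j+1})<V$. Hence $\ell_j$ is a highest valid function at $m_j$. The function $\ell_{j+1}-2\ell_j$ is therefore nonpositive at $m_j$, and it is positive at $m_{j+1}$. So $\lambda_{j+1}>2\lambda_j$.

\textit{Exempt robots.} Let $Z_1=\emptyset$. For $j\ge2$, let $Z_j$ minimize $f_{S^j}(Z)-\lambda_{j-1}|Z|$ subject to $f_{S^j}(Z)<V$. The line of slope $\lambda_{j-1}$ through $(|Z_j|,f_{S^j}(Z_j))$ is valid. It therefore lies on or below the parallel line $\ell_{j-1}$. Thus
\[
\ell_j(|Z_j|)\le f_{S^j}(Z_j)\le\ell_{j-1}(|Z_j|).
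\]
Since $\ell_j>\ell_{j-1}$ on $[m_j,\infty)$, we get $|Z_j|<m_j$. Consequently
\begin{equation}\label{eq:core}
f_{S^j}(Z_j)\le\ell_{j-1}(m_j)<w(m_j)/2,
\end{equation}
which also holds for $j=1$. If $Y$ is disjoint from $Z_j$ and $f_{S^j}(Y)<V/2$, then $f_{S^j}(Y\cup Z_j)<V$. Minimality of $Z_j$ then gives
\begin{equation}\label{eq:expand}
f_{S^j}(Y)\ge f_{S^j}(Y\cup Z_j)-f_{S^j}(Z_j)\ge\lambda_{j-1}|Y|.
\end{equation}

\textit{The merged plan.} In $T$, robot $i$ follows $S^j$ for the largest $j$ with $i\notin Z_j$. Fix $U\subseteq B$ and put $a=f_T(U)$. We may assume $|U|\ge m_1$ and $a<V/2$, since otherwise the claim is immediate. Let $j$ be largest with $m_j\le|U|$. Then $w(|U|)\le2\ell_j(|U|)$.

By~\eqref{eq:expand}, at most $a/\lambda_{l-1}$ robots of $U$ follow $S^l$, for each $l>j$. In total these are at most $2a/\lambda_j$ robots. Let $U'$ be the rest of $U$. Each robot of $U'$ follows $S^j$ or lies in $Z_j$. By~\eqref{eq:core}, $f_{S^j}(U')\le a+w(m_j)/2<V$. Validity of $\ell_j$ now gives
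\[
\ell_j(|U|)-2a\le\ell_j(|U'|)\le a+\tfrac12w(m_j)\le a+\tfrac12\ell_j(|U|).
\]
Hence $a\ge\ell_j(|U|)/6\ge w(|U|)/12$.
\end{proof}

Define $F_S(U)=\sum_kf_S(U\cap C_k)$. Subadditivity, Assumption~\ref{as:local}, and the nine colors give $F_S/9\le f_S\le F_S$. The next lemma turns an attack on merged plans into an attack on any other plan.

\begin{lemma}\label{lem:transfer}
Let $B\subseteq\mathcal R$, and let $T$ result from applying Lemma~\ref{lem:merge} with cap $V$ to each $B\cap C_k$. Suppose that $U\subseteq B$ and $F_T(U)<V/12$. For every plan $S$ there are sets $Z^-,Z^+\subseteq B$ that agree outside one clique, such that $|Z^+|\ge|U|$ and
\[
F_S(Z^-)\le12F_T(U),\qquad F_S(Z^+)<F_S(Z^-)+V.
\]
\end{lemma}

\begin{proof}
Assume $U\neq\emptyset$, and write $U_k=U\cap C_k$. Call $Z\subseteq B$ \emph{cheap} if $f_S(Z\cap C_k)<V$ for all $k$.

Each $B\cap C_k$ has a cheap subset of size at least $|U_k|$. This is clear if $V=\infty$. For finite $V$, its failure would make $x\mapsto V(x-|U_k|+1)$ valid, which would force $f_T(U_k)\ge V/12$.

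Minimize $F_S(Z)-\lambda|Z|$ over the cheap sets. For large $\lambda$, the minimizers have size at least $|U|$. Take the least $\lambda\ge0$ at which some minimizer has such a size. At this $\lambda$, another minimizer has size less than $|U|$. Indeed, take $\emptyset$ if $\lambda=0$, and otherwise a set that is a minimizer just below $\lambda$.

The minimization separates over the cliques. Switching from one minimizer to the other, one clique at a time, we find minimizers with $|Z^-|<|U|\le|Z^+|$ that agree outside one clique. Since $Z^+$ is cheap, $F_S(Z^+)<F_S(Z^-)+V$.

For each $k$, the function
\[
\ell^k(x)=f_S(Z^-\cap C_k)+\lambda(x-|Z^-\cap C_k|)
\]
is valid for $B\cap C_k$. Since $12f_T(U_k)<V$, Lemma~\ref{lem:merge} gives $12f_T(U_k)\ge\ell^k(|U_k|)$. Summing over $k$ yields $12F_T(U)\ge F_S(Z^-)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
Let $m=N-\alpha$. Among the plans that use no discarded action, let $S$ maximize $\min_{|U|\ge m}F_S(U)$, and call this value $P$.

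Take a plan that attains $f^\star_\alpha$, and replace each discarded action by an action of value $v_i$. Within any subset of a clique, the replaced actions are together worth at most the best new action. Hence $F$ decreases by at most a factor $2$ on every set of robots, and $P\ge f^\star_\alpha/2$.

We may assume $P>0$. It suffices to find one seed for which $F_T(U)\ge P/96$ whenever $|U|=m$. That seed gives $g_\alpha(T)\ge f^\star_\alpha/(2\cdot96\cdot9)$. Suppose that $\sigma=\infty$ is not such a seed.

\textit{Robots of low value are negligible.} Lemma~\ref{lem:transfer}, with $B=\mathcal R$ and $V=\infty$, provides a set $Z=Z^-$ with $F_S(Z)<P/8$ and $|Z|\ge m-\omega$. Let $W$ consist of $m$ robots with the smallest $v_i$, and let $u=\max_{i\in W}v_i$. Adding at most $\omega$ robots of $W$ to $Z$ brings its size to at least $m$. Thus $P\le P/8+\omega u$, and so $u\ge P/(2\omega)$.

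Every robot in $Z\setminus W$ plays an action of value at least $u/\omega$. These robots occupy at least $|Z\setminus W|/\omega$ cliques. Therefore $|Z\setminus W|\,u/\omega^2<P/8$, which gives $|Z\setminus W|\le\omega^3/4$. It follows that
\[
|W\setminus Z|\le\omega+\omega^3/4\le\omega^3/2 .
\]
The set $Y=\{i:v_i<P/(4\omega^3)\}$ lies in $W$. Hence
\[
F_S(Y)\le F_S(Z)+|W\setminus Z|\,\frac P{4\omega^3}<\frac P4 .
\]

\textit{A good seed.} Choose the integer $j$ with $P/8<V=2^j\le P/4$, and let $\sigma=j\bmod L$. Let $B=\{i:\omega2^{j-L}\le v_i<\omega V\}$. Since $2^L\ge\omega^4$, every robot with $v_i<\omega2^{j-L}$ lies in $Y$.

Suppose that $|U|=m$ and $F_T(U)<V/12$. A robot with $v_i\ge\omega V$ plays an action of value at least $V$, so $U$ contains no such robot. Thus $U\setminus B\subseteq Y$. Lemma~\ref{lem:transfer}, applied to $U\cap B$, provides $Z^+\subseteq B$ with $|Z^+|\ge|U\cap B|$ and $F_S(Z^+)<2V\le P/2$.

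The set $Z^+\cup(U\setminus B)$ has at least $m$ robots and $F_S$-value less than $3P/4$. This contradicts the definition of $P$. Hence $F_T(U)\ge V/12>P/96$ whenever $|U|=m$.
\end{proof}

\end{document}
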